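# Optimal coresets and space bounds for logistic log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large logistic regressions are often fitted on a coreset, a small weighted subset of the data that reproduces the log-likelihood at every parameter value. The size required depends on the number $d$ of predictors, the relative error $\varepsilon$, and a standard measure $\mu$ of how close the data are to separation. The best available constructions keep $\mu d/\varepsilon^2$ observations times logarithmic factors, whereas known lower bounds involve $\mu d$ and $d/\varepsilon^2$ only separately. We close this gap. Every data set has a coreset of size $O(\mu d/\varepsilon^2)$, with no logarithmic factor. This is optimal up to a constant when $1/\varepsilon$ is at most polynomial in $d$, even for exponentially large $\mu$. We also show that arbitrary data structures need $\mu d^2/\varepsilon^2$ bits, up to factors polylogarithmic in $\mu/\varepsilon$, as soon as $d$ exceeds a constant multiple of $\log(\mu/\varepsilon)$. Storing a coreset attains this bound up to such factors.

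**Keywords:** Coreset; Logistic regression; Piece-wise linear loss; Quantile regression; Space complexity

## 1 Introduction

Likelihood-based methods evaluate the same sum over the data at many parameter values. When the sample is large, it is attractive to replace this sum by a short summary, and then to optimize, tune or communicate the summary alone. Shorter summaries are cheaper but less accurate, and the basic theoretical question is the exact rate at which size is exchanged for accuracy.

For logistic regression, this question goes back at least to Huggins et al. (2016). Munteanu et al. (2018) showed that arbitrary data admit no useful compression, and introduced a parameter $\mu$ under which compression becomes possible. Mai et al. (2021) obtained coresets of size $\widetilde O(\mu^2d/\varepsilon^2)$, where a tilde hides logarithmic factors, and Munteanu and Omlor (2024) reduced this to $\widetilde O(\mu d/\varepsilon^2)$. In the other direction, Woodruff and Yasuda (2023) showed that mergeable coresets need $\widetilde\Omega(\mu)$ bits. Dexter et al. (2024) proved two bounds for general data structures: $\widetilde\Omega(d/\varepsilon^2)$ bits at constant $\mu$, and $\widetilde\Omega(\mu d)$ bits at constant accuracy. The first also applies to the number of retained observations.

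These results leave open whether the logarithms in the upper bound are needed, whether $\mu$ and $\varepsilon^{-2}$ must multiply, and whether another data structure can avoid the $d$ numbers that a coreset spends on each observation. We answer all three questions. Section 3 reduces the problem to an asymmetric piece-wise linear loss. Section 4 obtains coresets of size $O(\mu d/\varepsilon^2)$ through a weighted version of the volume method that Reis and Rothvoss (2026) introduced for the $\ell_1$ norm. Section 5 gives a matching lower bound and shows that general data structures cannot do substantially better. All proofs are collected in the Supplementary Material.

## 2 Coresets and sketches of logistic log-likelihoods

Given responses $y_i\in\{0,1\}$ and predictors $x_i\in\mathbb R^d$, let $a_i=(1-2y_i)x_i$. The negative log-likelihood and its reweighted version are
$$
L(\beta)=\sum_{i=1}^n\log(1+e^{a_i^\top\beta}),\qquad L_w(\beta)=\sum_{i=1}^n w_i\log(1+e^{a_i^\top\beta}).
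$$
An *$\varepsilon$-coreset* is a vector $w\in[0,\infty)^n$ such that
$$
|L_w(\beta)-L(\beta)|\le\varepsilon L(\beta)\qquad\text{for all }\beta\in\mathbb R^d. \tag{1}
$$
Its size is the number of nonzero weights. For any nonnegative penalty, minimizing the penalized version of $L_w$ then minimizes that of $L$ within a factor $(1+\varepsilon)/(1-\varepsilon)$.

More generally, an *$\varepsilon$-sketch with $B$ bits* encodes each data set as a string of $B$ bits, from which a decoder produces a function of $\beta$. Encoder and decoder may share randomness and have unlimited computing time. For each data set, the decoded function must satisfy (1) in place of $L_w$ with probability at least $2/3$.

Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. Following Munteanu et al. (2018), the data have *complexity at most $\mu$*, for $\mu\ge1$, if
$$
\sum_{i=1}^n(a_i^\top\beta)_-\le\mu\sum_{i=1}^n(a_i^\top\beta)_+\qquad\text{for all }\beta\in\mathbb R^d. \tag{2}
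$$
Thus the total margin of the correctly classified points never exceeds $\mu$ times that of the misclassified ones.

## 3 Asymmetric piece-wise linear losses

For $\tau\in(0,1]$, let $\rho_\tau(r)=r_++\tau r_-$. Given $b_1,\dots,b_m\in\mathbb R^p$, put
$$
f_i(\beta)=\rho_\tau(b_i^\top\beta),\qquad f=\sum_{i=1}^m f_i. \tag{3}
$$
We call $w\in[0,\infty)^m$ an *$\varepsilon$-sparsifier* if $|\sum_iw_if_i-f|\le\varepsilon f$ on $\mathbb R^p$.

The logistic loss is an average of shifted copies of $r_+$, and it approaches $r_+$ at large scales. These two facts give reductions in both directions. The second was also used by Dexter et al. (2024).

**Lemma 1.**

*(i) Suppose the data have complexity at most $\mu$, and let $\tau=1/(2\mu)$. Every $\varepsilon$-sparsifier for the vectors $b_i=(a_i,1)\in\mathbb R^{d+1}$ is a $5\varepsilon$-coreset.*

*(ii) Let $b_1,\dots,b_m\in\mathbb R^d$ be arbitrary, and let $\tau=1/\mu$. The data set formed by the $2m$ vectors $b_i$ and $-\tau b_i$ has complexity at most $\mu$. Its loss satisfies $L(t\beta)/t\to f(\beta)$ as $t\to\infty$.*

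For $\tau=1$, the function $f$ is an $\ell_1$ norm on a subspace. Talagrand (1990) obtained sparsifiers of size $O(p\log p/\varepsilon^2)$ in this case, and Reis and Rothvoss (2026) obtained $O(p\log(1/\varepsilon)/\varepsilon^2)$. Applying a symmetric result to $\rho_\tau$ requires accuracy of order $\tau\varepsilon$, and therefore costs a factor $\tau^{-2}$. A linear dependence on $\mu$ requires a direct treatment of the asymmetry.

## 4 A coreset without logarithmic factors

For $t\in\mathbb R^m$, consider the convex set
$$
K(t)=\Big\{z\in\mathbb R^p:\ z^\top\beta\le\sum_{i=1}^m t_if_i(\beta)\ \text{ for all }\beta\in\mathbb R^p\Big\}. \tag{4}
$$
The reweighted loss $\sum_i(1+t_i)f_i$ majorizes $f$ exactly when $0\in K(t)$. Raising $t_i$ enlarges $K(t)$ by a segment, while lowering $t_i$ erodes it by a segment. Reis and Rothvoss (2026) exploit the fact that a random choice between these operations does not reduce volume on average, and then apply symmetrization and partial colouring. We follow that outline.

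When $\tau=1$, the set $K(t)$ is symmetric, so it contains the origin whenever it is nonempty. When $\tau$ is small, its volume no longer says where it lies. We therefore weight the volume by a density that decays away from the origin, and compensate for the decay with a small positive drift in $t$. This locates a point of $K(t)$ near the origin, and moving that point to the origin costs a single factor $1/\tau$. Log-concavity of the weighted volume controls its fluctuations without a logarithmic loss.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\tau\in(0,1]$, $\varepsilon\in(0,1)$ and $b_1,\dots,b_m\in\mathbb R^p$, the loss (3) has an $\varepsilon$-sparsifier with at most $Cp/(\tau\varepsilon^2)$ nonzero weights.*

Applying Theorem 2 with $p=d+1$, $\tau=1/(2\mu)$ and accuracy $\varepsilon/5$, and then Lemma 1(i), gives the upper bound.

**Corollary 3.** *Every data set in $\mathbb R^d$ of complexity at most $\mu$ has an $\varepsilon$-coreset of size at most $C\mu d/\varepsilon^2$, for an absolute constant $C$.*

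### *4.1 Scope and connection with quantile regression*

The weights in Corollary 3 also give an $\varepsilon$-coreset for the hinge loss, as noted in the proof of Lemma 1. Moreover, up to a reflection and a constant factor, the quantile loss at level $q$ equals $\rho_\tau$ with $\tau=\min(q,1-q)/\max(q,1-q)$. Appending the response to the predictors, Theorem 2 therefore gives quantile regression coresets of size $O(d/\{q(1-q)\varepsilon^2\})$ for arbitrary data.

These are existence results. The proof does not give a polynomial-time algorithm, and the constants are not optimized. The next section shows, however, that the efficient construction of Munteanu and Omlor (2024) is optimal up to its logarithmic factors.

## 5 Optimality among coresets and general sketches

The hard data sets consist of $\mu$ groups, and a suitable $\beta$ places all groups but one on the flat side of the loss. The other groups then contribute about as much as the selected one, so each group must be preserved to accuracy $O(\varepsilon)$. Codes were used to isolate parts of the data by Woodruff and Yasuda (2023) and Dexter et al. (2024).

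Within a group, the construction is related to the cut lower bounds of Andoni et al. (2016) and to the Fourier method of Li et al. (2021) for $\ell_1$ sketches. The symmetric $\ell_1$ problem has seen rapid recent progress, including, to our knowledge, a near-optimal embedding lower bound announced by Y. Li in 2026. We claim no priority for that special case. Our subject is the joint dependence on $\mu$, $d$ and $\varepsilon$.

### *5.1 Number of retained observations*

**Theorem 4.** *For every $A\ge1$ there are $c_A,d_A>0$ with the following property. Suppose $d\ge d_A$, $1\le\mu\le e^{d/200}$ and $d^{-A}\le\varepsilon\le10^{-3}$. Then some data set in $\mathbb R^d$ of complexity at most $\mu$ has no $\varepsilon$-coreset of size less than $c_A\mu d/\varepsilon^2$.*

In this range, the worst-case coreset size is therefore $\Theta(\mu d/\varepsilon^2)$.

### *5.2 Number of bits*

**Theorem 5.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Suppose $\mu\ge1$, $0<\varepsilon\le\varepsilon_0$ and $d\ge C\log(\mu/\varepsilon)$. Let $D=\lfloor d/3\rfloor$, and let $k$ be the least odd integer with $\binom Dk\ge D/\varepsilon^2$. Then $k\le2\log_2(1/\varepsilon)+3$, and every $\varepsilon$-sketch for data sets in $\mathbb R^d$ with complexity at most $\mu$ and $n\le\mu d/\varepsilon^2$ uses*
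$$
B\ \ge\ \frac{c\,\mu d^2}{\varepsilon^2\,k^3\log(\mu/\varepsilon)}\quad\text{bits}.
$$

If $\varepsilon\ge d^{-A}$ and $d$ is large, then $k\le2A+3$.

To compare with Corollary 3, note that coreset weights are at most $2n$, by (1) at $\beta=0$. Dropping weights below $\varepsilon$ and rounding the others to powers of $1+\varepsilon$ adds relative error $O(\varepsilon)$. Data with $b$-bit entries thus have a sketch with
$$
O\big(\mu d\,\varepsilon^{-2}\{db+\log(1/\varepsilon)+\log\log n\}\big)
$$
bits. The data sets behind Theorem 5 have $b=O(\log2\mu)$ after rescaling. At this precision, the upper and lower bounds differ by a factor polylogarithmic in $\mu/\varepsilon$ and independent of $d$.

The same argument covers summaries made of artificial observations. It also extends Theorem 4, up to logarithms, to exponentially small $\varepsilon$.

**Corollary 6.** *Under the assumptions of Theorem 5, there is a data set of complexity at most $\mu$ for which every positively weighted set of points in $\mathbb R^d$ satisfying (1) has size at least $c\mu d/\{\varepsilon^2k^3\log^2(\mu d/\varepsilon)\}$. The points need not belong to the data.*

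We do not determine the optimal size when $d$ is much smaller than $\log(\mu/\varepsilon)$.

---

# Supplementary Material

## A Technical lemmas

In Lemmas A.1–A.3, the vectors $b_i$ are nonzero and span $\mathbb R^p$, and $\delta\in(0,1]$ satisfies
$$
\tau\delta^2m\ge p. \tag{A.1}
$$
The sets $K(t)$ in (4) are compact, convex and possibly empty. They increase with each $t_i$ and satisfy $K(rt)=rK(t)$ for $r>0$. If all $t_i>0$, they contain a neighbourhood of the origin.

We use Prékopa's (1973) theorem that marginals, and hence convolutions, of log-concave functions are log-concave.

**Lemma A.1.** *Let $\nu$ be a norm on $\mathbb R^p$, and let $V(t)=\int_{K(t)}e^{-\nu(z)}dz$. Let $H_1,\dots,H_m$ be independent bounded variables with $\mathbb Ee^{-\gamma_iH_i}\le1$ for some $\gamma_i\ge\nu(b_i)$. Then $\mathbb EV(t+H)\ge V(t)$ for every $t\in\mathbb R^m$.*

*Proof.* By independence, it suffices to prove $\mathbb EV(t+H_ie_i)\ge V(t)$ for every $t$ and $i$. Consider a line parallel to $b_i$ that meets $K(t)$ in the chord $\{z_0+ub_i:u_0\le u\le u_1\}$. We claim that, for every real $h$,
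$$
K(t+he_i)\supseteq\{z_0+ub_i:\ u_0-\tau h\le u\le u_1+h\}. \tag{A.2}
$$
Indeed, $f_i$ is the support function of the segment $I=[-\tau b_i,b_i]$. If $h\ge0$, then $K(t+he_i)\supseteq K(t)+hI$. If $h<0$, then $K(t+he_i)$ contains every $z$ with $z+|h|I\subseteq K(t)$. This proves (A.2).

Let $\phi(u)=e^{-\nu(z_0+ub_i)}$, whose logarithm is $\gamma_i$-Lipschitz. For either sign of $h$, the oriented integrals satisfy
$$
\int_{u_1}^{u_1+h}\phi\ \ge\ \phi(u_1)\frac{1-e^{-\gamma_ih}}{\gamma_i},\qquad
\int_{u_0-\tau h}^{u_0}\phi\ \ge\ \phi(u_0)\frac{1-e^{-\tau\gamma_ih}}{\gamma_i}.
$$
At $h=H_i$, both right-hand sides have nonnegative mean, since $\mathbb Ee^{-\tau\gamma_iH_i}\le(\mathbb Ee^{-\gamma_iH_i})^\tau\le1$.

By (A.2), the mass of $K(t+he_i)$ on the line is at least $\int_{u_0-\tau h}^{u_1+h}\phi$. This remains true when the endpoints are reversed, because the integral is then negative. The expected mass is therefore at least $\int_{u_0}^{u_1}\phi$. Integrating over all such lines proves the lemma. ∎

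Define the closed convex set of majorizing weights and its Laplace transform,
$$
\mathcal M=\Big\{w\in[0,\infty)^m:\sum_iw_if_i\ge f\Big\},\qquad \Phi(\theta)=\int_{\mathcal M}e^{-\theta^\top w}dw .
$$

**Lemma A.2.** *For every $\theta\in(0,\infty)^m$, we have $\log\Phi(\theta)\ge-(1+3\delta)\|\theta\|_1-23m$.*

*Proof.* **Step 1: a tangent bound on the weighted volume.** Define the norm
$$
\nu(z)=\delta^2\min\Big\{\sum_i\theta_i|c_i|:\ z=\sum_ic_ib_i\Big\},
$$
so that $\nu(b_i)\le\delta^2\theta_i$. Let $V$ be as in Lemma A.1, let $W(t)=\int_{K(t)}e^{-\nu(z)/2}dz$, and set $t^0=\delta\mathbf 1$.

The set $\{(t,z):z\in K(t)\}$ is convex, so $\log W$ is concave. It is finite near $t^0$ and nondecreasing in each coordinate. Hence there is $\lambda\in[0,\infty)^m$ with
$$
W(t^0+h)\le W(t^0)e^{\lambda^\top h}\qquad\text{for all }h\in\mathbb R^m. \tag{A.3}
$$
For $0<r<1$, a change of variables gives $W(rt^0)\ge r^pW(t^0)$. Combining this with (A.3) and letting $r\uparrow1$ gives the first of the bounds
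$$
\delta\|\lambda\|_1\le p,\qquad V(t^0)\ge V(t^0/2)=2^{-p}W(t^0). \tag{A.4}
$$
The second follows from monotonicity and another change of variables.

**Step 2: a point near the origin.** Let $s_i$ be independent and uniform on $[-1,1]$, so that $\mathbb Ee^{us_i}\le e^{u^2/6}$. Put
$$
\sigma_i=(1+\delta\theta_i+\lambda_i/\delta)^{-1},\qquad H_i=\sigma_i(s_i+\delta).
$$
Lemma A.1 applies with $\gamma_i=\delta/\sigma_i\ge\delta^2\theta_i$, because $\mathbb Ee^{-\delta(s_i+\delta)}\le1$. Since $\sigma_i\le1$ and $\lambda_i\sigma_i\le\delta$, (A.3) and (A.4) give
$$
\frac{\mathbb EW(t^0+H)^2}{W(t^0)^2}\le\exp\Big(2\delta\sum_i\lambda_i\sigma_i+\frac23\sum_i\lambda_i^2\sigma_i^2\Big)\le e^{3p}.
$$
Let $\mathcal E$ be the event that $K(t^0+H)$ contains a point with $\nu(z)\le6p$. At $t^0+H$ we always have $V\le W$, and outside $\mathcal E$ we have $V\le e^{-3p}W$. By (A.4), Lemma A.1 and the Cauchy–Schwarz inequality,
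$$
2^{-p}\le\frac{\mathbb EV(t^0+H)}{W(t^0)}\le e^{3p/2}\{\mathbb P(\mathcal E)^{1/2}+e^{-3p}\}.
$$
As $e^{3/2}/2>2$, it follows that $\mathbb P(\mathcal E)\ge e^{-6p}$.

Let $\mathcal F$ be the event $\sum_i\theta_i\sigma_is_i\le3m$. Since $\theta_i\sigma_i\le1/\delta$, Chernoff's bound gives $\mathbb P(\mathcal F^c)\le e^{-27\delta^2m/2}\le e^{-13p}$. Thus $\mathbb P(\mathcal E\cap\mathcal F)\ge e^{-7p}\ge e^{-7m}$.

**Step 3: moving the point to the origin.** On $\mathcal E$, the set $K(t^0+H)$ contains some $z=\sum_ic_ib_i$ with $\delta^2\sum_i\theta_i|c_i|\le6p$. As $f_i(\beta)\ge\tau|b_i^\top\beta|$,
$$
\sum_i(\delta+H_i)f_i(\beta)\ge z^\top\beta\ge-\sum_i\frac{|c_i|}{\tau}f_i(\beta).
$$
Let $j_i=\lceil\theta_i|c_i|/\tau\rceil$. By (A.1), $\sum_ij_i\le7m$. Since $H_i\ge-1$, the vector with coordinates
$$
w^{(j)}_i=1+\delta+H_i+j_i/\theta_i
$$
belongs to $\mathcal M$.

There are $\binom{8m}{m}\le2^{8m}$ nonnegative integer vectors with sum at most $7m$. For one fixed such vector $j$, the event $\mathcal F\cap\{w^{(j)}\in\mathcal M\}$ therefore has probability at least $2^{-8m}e^{-7m}$. On this event,
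$$
\theta^\top w^{(j)}\le(1+2\delta)\|\theta\|_1+10m .
$$
The vector $w^{(j)}$ is uniform on a box of volume $2^m\prod_i\sigma_i$. By (A.4) and (A.1),
$$
\sum_i\log(1/\sigma_i)\le\delta\|\theta\|_1+\|\lambda\|_1/\delta\le\delta\|\theta\|_1+m .
$$
Together, these estimates give $\log\Phi(\theta)\ge-(1+3\delta)\|\theta\|_1-(18+7\log2)m$, which implies the claim. ∎

The next lemma passes from one-sided to two-sided approximation by reflecting about a barycentre, in the manner of Milman and Pajor (2000).

**Lemma A.3.** *There is a symmetric convex body $U\subseteq[-5,5]^m$ of volume at least $e^{-50m}$ such that $|\sum_iu_if_i|\le4\delta f$ for every $u\in U$.*

*Proof.* Let $\bar w=(1+4\delta)\mathbf 1$ and $U=\{u:\bar w+u\in\mathcal M,\ \bar w-u\in\mathcal M\}$. All claims except the volume bound follow from the definition of $\mathcal M$.

Put $\Psi(\theta)=\log\Phi(\theta)+\theta^\top\bar w$. Lemma A.2 gives $\Psi(\theta)\ge\delta\|\theta\|_1-23m$. The inclusion $[1,\infty)^m\subseteq\mathcal M$ gives $\Psi(\theta)\ge-\sum_i\log\theta_i$. Hence $\Psi$ has a minimizer $\theta$ in $(0,\infty)^m$. Its gradient vanishes there, so the log-concave density
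$$
\pi(w)=e^{-\theta^\top w}\,\mathbb 1(w\in\mathcal M)/\Phi(\theta)
$$
has mean $\bar w$.

The convolution $q=\pi*\pi$ is log-concave, has mean $2\bar w\le10\cdot\mathbf 1$, and is supported on the nonnegative orthant. Its entropy is at most that of independent exponential variables with mean $10$, namely $m\log(10e)$. Jensen's inequality gives $\log q(2\bar w)\ge\int q\log q\ge-m\log(10e)$. On the other hand,
$$
q(2\bar w)=\int\pi(\bar w+u)\pi(\bar w-u)\,du=\operatorname{vol}(U)\,e^{-2\Psi(\theta)}.
$$
Therefore $\operatorname{vol}(U)\ge e^{-46m}(10e)^{-m}\ge e^{-50m}$. ∎

The last lemma is a known partial colouring result in the line of Giannopoulos (1997). We include a proof along the lines of Eldan and Singh (2018).

**Lemma A.4.** *For every $\kappa\in(0,1)$ there are $\zeta,\eta\in(0,1)$ and $m_0$ with the following property. If $m\ge m_0$, every symmetric convex body $U\subseteq[-1,1]^m$ of volume at least $\kappa^m$ contains a point of $[-\zeta,\zeta]^m$ with more than $\eta m$ coordinates equal to $\pm\zeta$.*

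*Proof.* Let $g$ be a standard Gaussian vector. Urysohn's inequality gives an absolute $c_0\in(0,1)$ such that $\mathbb E\max_{u\in Q}g^\top u\ge c_0m\operatorname{vol}(Q)^{1/m}$ for every convex body $Q$. Set $\zeta=c_0\kappa/8$. Choose $\eta$ so small that $\zeta^\eta\ge1/2$ and at most $e^{\zeta^2m}$ sets $I\subseteq\{1,\dots,m\}$ have $|I|\le\eta m$.

Let $U_I=\{u\in U:|u_i|\le\zeta\text{ for }i\in I\}$. Coordinate marginals of symmetric convex bodies are even and log-concave, so each constraint retains at least a fraction $\zeta$ of the volume. For $|I|\le\eta m$, the variable $\max_{u\in U_I}g^\top u$ thus has mean at least $4\zeta m$. It is $\sqrt m$-Lipschitz in $g$. By Gaussian concentration, it exceeds $2\zeta m$ except with probability at most $e^{-2\zeta^2m}$.

Since $\mathbb P(\|g\|_1\le2m)\ge1/2$, for large $m$ there is a $g$ with $\|g\|_1\le2m$ for which all these maxima exceed $2\zeta m$. Let $u$ maximize $g^\top u$ on $U\cap[-\zeta,\zeta]^m$, and let $I=\{i:|u_i|=\zeta\}$. Then $u$ is a local, and hence global, maximizer on $U_I$. Since $g^\top u\le2\zeta m$, we must have $|I|>\eta m$. ∎

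## B Proofs of the upper bounds

*Proof of Lemma 1.* For $\tau\le1/2$,
$$
r_+=\frac{\rho_\tau(r)-\tau\rho_\tau(-r)}{1-\tau^2},\qquad \frac{\rho_\tau(r)+\tau\rho_\tau(-r)}{1-\tau^2}\le3\rho_\tau(r).
$$
Write $r_i=a_i^\top\beta$. Applying the sparsifier property at $(\beta,\xi)$ and at $-(\beta,\xi)$ gives, for every real $\xi$,
$$
\Big|\sum_i(w_i-1)(r_i+\xi)_+\Big|\le3\varepsilon\sum_i\rho_\tau(r_i+\xi). \tag{B.1}
$$
If $\xi$ has the standard logistic distribution, then $\mathbb E(r+\xi)_\pm=\log(1+e^{\pm r})$. Averaging (B.1) yields
$$
|L_w(\beta)-L(\beta)|\le3\varepsilon\{L(\beta)+\tau L(-\beta)\}.
$$
Since $\log(1+e^{\pm r})=r_\pm+\log(1+e^{-|r|})$, condition (2) implies $L(-\beta)\le\mu L(\beta)$. This proves (i). For the hinge loss, take $\xi=1$ in (B.1) and use $\sum_i(r_i+1)_-\le\mu\sum_i(r_i+1)_+$, which also follows from (2).

For (ii), write $r_i=b_i^\top\beta$. The positive parts of the $2m$ linear predictors sum to $f(\beta)$. Their negative parts sum to $\sum_i\{(r_i)_-+\tau(r_i)_+\}\le\mu f(\beta)$. The limit follows from $0\le\log(1+e^r)-r_+\le\log2$. ∎

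*Proof of Theorem 2.* Discard zero vectors, and suppose that $m>Cp/(\tau\varepsilon^2)$ vectors remain. Set $\delta=\{p/(\tau m)\}^{1/2}$. Apply Lemma A.3 in the span of the vectors, where (A.1) holds, and then apply Lemma A.4 to $U/5$ with $\kappa=e^{-50}/5$.

After rescaling, we obtain $u\in[-1,1]^m$ with more than $\eta m$ coordinates equal to $\pm1$ and
$$
\Big|\sum_iu_if_i\Big|\le(\delta/\zeta)f,
$$
where $\zeta$ and $\eta$ are absolute constants. Replacing $u$ by $-u$ if necessary, at least $\eta m/2$ of the nonnegative weights $1+u_i$ vanish.

Since $\rho_\tau$ is positively homogeneous, we can absorb these weights into the vectors and repeat until at most $Cp/(\tau\varepsilon^2)$ vectors remain. The successive values of $\delta$ grow at least geometrically, and the last is below $\varepsilon/\sqrt C$. For large $C$, the relative errors $\delta/\zeta$ therefore sum to at most $\varepsilon/2$. The final loss lies between $(1-\varepsilon/2)f$ and $e^{\varepsilon/2}f\le(1+\varepsilon)f$. ∎

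## C Proofs of the lower bounds

### *C.1 A common construction*

Replacing $\mu$ by $\lfloor\mu\rfloor$, assume that $\mu$ is an integer. Let $\tau=1/\mu$ and $D=\lfloor d/3\rfloor$. We work in $\mathbb R^{3D}$ and pad with zeros. Under the assumptions of either theorem, $\mu\le e^{D/64}$.

There is a family $\mathcal G$ of $\mu$ subsets of $\{1,\dots,D\}$ with $|G\setminus G'|\ge D/8$ for all distinct $G,G'\in\mathcal G$. Indeed, for uniformly random subsets each ordered pair fails with probability at most $e^{-D/32}$, by Hoeffding's inequality.

Let $k$ be odd, and let $\mathcal T$ be a family of $N$ distinct $k$-element subsets of $\{1,\dots,D\}$. For $s\in\{\pm1\}^D$, write $\operatorname{maj}_T(s)=\operatorname{sign}(\sum_{j\in T}s_j)$. Our vectors and test parameters have the form
$$
b=(\mathbf 1_G,\mathbf 1_T,v),\qquad \beta(G_0,s,z)=\Big(-\frac{8(k+1)}{D}\mathbf 1_{G_0^c},\ s,\ z\Big),
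$$
where $G,G_0\in\mathcal G$, $T\in\mathcal T$ and $v,z\in\mathbb R^D$. Each $G$ labels the same number $M$ of vectors. The data set is obtained from these vectors as in Lemma 1(ii).

For a function $F$ of $\beta$ and fixed $(G_0,s,z)$, define
$$
\Delta F=F(\beta(G_0,s,z))-F(\beta(G_0,s,0))-F(\beta(G_0,-s,z))+F(\beta(G_0,-s,0)).
$$
Also let $E(z)=\sum(|v^\top z|-1)_+$, where the sum runs over all the vectors $b$.

**Lemma C.1.** *We have $f(\beta(G_0,s,z))\le20kM+E(z)$. Moreover, if $F(\beta)=\alpha(b^\top\beta)_++\alpha'(b^\top\beta)_-$ with $\alpha,\alpha'\ge0$, then*
$$
\big|\Delta F-(\alpha+\alpha')\,\mathbb 1(G=G_0)\operatorname{maj}_T(s)\,v^\top z\big|\le(\alpha+\alpha')(|v^\top z|-1)_+ .
$$

*Proof.* Write $b^\top\beta(G_0,s,z)=r+v^\top z$. If $G=G_0$, then $1\le|r|\le k$ and $r$ has sign $\operatorname{maj}_T(s)$. Otherwise $-(9k+8)\le r\le-1$.

Clipping each $v^\top z$ to $[-1,1]$ changes $f$ by at most $E(z)$. After clipping, group $G_0$ contributes at most $(k+1)M$, and all other groups together contribute at most $\tau\mu(9k+9)M$. This proves the first claim.

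For the second, let $\ell(r)=\alpha r_++\alpha'r_-$. When $|r|\ge1$,
$$
0\le\ell(r+u)-\ell(r)-\ell'(r)u\le(\alpha+\alpha')(|u|-1)_+ .
$$
The slopes $\ell'(r)$ at $s$ and at $-s$ differ by $(\alpha+\alpha')\operatorname{maj}_T(s)$ if $G=G_0$, and coincide otherwise. Subtracting the two expansions gives the claim. ∎

**Lemma C.2.** *Let $Q(s)=\sum_{T\in\mathcal T}c_T\operatorname{maj}_T(s)$, with $s$ uniform on $\{\pm1\}^D$, and let $\kappa_k=3^{-k}(2k)^{-1/2}$. Then*
$$
\mathbb EQ^2\ge\frac1{2k}\sum_Tc_T^2,\qquad \mathbb E|Q|\ge\kappa_k\Big(\sum_Tc_T^2\Big)^{1/2}.
$$

*Proof.* In the multilinear expansion of $\operatorname{maj}_T$, the monomial $\prod_{j\in T}s_j$ has a coefficient of modulus
$$
2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}.
$$
To see this, note that one vote matters only when the other $k-1$ are tied, in which case their product has a fixed sign. This monomial appears in no other $\operatorname{maj}_{T'}$, so Parseval's identity gives the first bound.

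Since $Q$ has degree at most $k$, Bonami's inequality gives $\|Q\|_4\le3^{k/2}\|Q\|_2$ (O'Donnell, 2014, Chapter 9). Hölder's inequality $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$ then gives the second bound. ∎

### *C.2 Proofs*

*Proof of Theorem 4.* Take $k=1$ if $\varepsilon\ge d^{-1/2}$, and otherwise let $k$ be the least odd integer above $2A$. Set
$$
N=\big\lfloor\{\kappa_k/(160k\varepsilon)\}^2\big\rfloor .
$$
In both cases $1\le N\le\binom Dk$ for large $d$. Use all vectors $(\mathbf 1_G,\mathbf 1_T,e_j)$ with $G\in\mathcal G$, $T\in\mathcal T$ and $1\le j\le D$. Then $M=ND$, and $E(z)=0$ for $z\in[-1,1]^D$.

Consider an $\varepsilon$-coreset, with weights $w_{GTj}$ on the vectors $b$ and $w'_{GTj}$ on their copies $-\tau b$. Apply (1) at $t\beta$, divide by $t$, and let $t\to\infty$. This shows that
$$
\tilde f(\beta)=\sum\{w_{GTj}(b^\top\beta)_++\tau w'_{GTj}(b^\top\beta)_-\}
$$
satisfies $|\tilde f-f|\le\varepsilon f$. Put $c_{GTj}=1+\tau-w_{GTj}-\tau w'_{GTj}$. By Lemma C.1, for all $G_0$, $s$ and $z\in[-1,1]^D$,
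$$
\Big|\sum_jz_j\sum_Tc_{G_0Tj}\operatorname{maj}_T(s)\Big|=|\Delta(f-\tilde f)|\le80\varepsilon kND .
$$
Maximize over $z$, average over $s$, and apply Lemma C.2 to obtain
$$
\kappa_k\sum_j\Big(\sum_Tc_{G_0Tj}^2\Big)^{1/2}\le80\varepsilon kND .
$$
Let $n_j\le N$ count the sets $T$ with $w_{G_0Tj}=w'_{G_0Tj}=0$. Each has $c_{G_0Tj}\ge1$, so the $j$th square root is at least $\sqrt{n_j}\ge n_j/\sqrt N$. Our choice of $N$ now gives $\sum_jn_j\le ND/2$.

The coreset thus retains at least $ND/2$ observations from each of the $\mu$ groups. Its size is at least $\mu ND/2\ge c_A\mu d/\varepsilon^2$. ∎

*Proof of Theorem 5.* For $1\le j\le D/3$ we have $\binom Dj\ge2^{j-1}D$. When $C$ is large, this gives the stated bound on $k$. Put
$$
\Lambda=\log(2\mu/\varepsilon^2),\qquad N=\big\lfloor c_1D/(\varepsilon^2k^3\Lambda)\big\rfloor,
$$
where $c_1\in(0,1)$ is an absolute constant fixed below. Choose $C$ and $\varepsilon_0$ so that $D\ge\Lambda\ge1$ and $\varepsilon^2k^4\le c_1^2$. Then
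$$
\frac{c_1D}{2\varepsilon^2k^3\Lambda}\le N\le \frac D{\varepsilon^2}\le\binom Dk .
$$
Each array $\mathbf v=(v_{GT})$ of vectors in $\{\pm1\}^D$ defines a data set through the vectors $(\mathbf 1_G,\mathbf 1_T,v_{GT})$. It has $M=N$ and $n=2\mu N\le\mu d/\varepsilon^2$. There are $2^{\mu ND}$ arrays.

**Step 1: most arrays have a small remainder.** Let $\mathcal Z$ be a $1/2$-net of the unit sphere in $\mathbb R^D$, with at most $5^D$ points, multiplied by $(2\Lambda)^{-1/2}$. Then
$$
\|u\|_2\le2\sqrt{2\Lambda}\,\max_{z\in\mathcal Z}z^\top u\qquad\text{for all }u\in\mathbb R^D. \tag{C.1}
$$
Call an array *regular* if $E(z)\le4D/\Lambda$ for every $z\in\mathcal Z$. For a uniformly random $v$ and $z\in\mathcal Z$, Hoeffding's inequality gives $\mathbb P(|v^\top z|>1+t)\le2e^{-\Lambda-2\Lambda t}$ for $t\ge0$. Integrating this tail bound,
$$
\mathbb E\exp\{\Lambda(|v^\top z|-1)_+\}\le1+2e^{-\Lambda}=1+\varepsilon^2/\mu .
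$$
Hence $\mathbb Ee^{\Lambda E(z)}\le e^{N\varepsilon^2}\le e^D$ for a uniformly random array. By Markov's inequality and a union bound, the fraction of irregular arrays is at most $5^De^{-3D}\le1/4$.

**Step 2: similar losses force similar arrays.** Call two regular arrays, with losses $f$ and $f'$, *confusable* if
$$
|f-f'|\le\varepsilon(f+f')+D/\Lambda \tag{C.2}
$$
at all test parameters with $z\in\mathcal Z\cup\{0\}$. For such a pair, Lemma C.1 bounds the right-hand side by $40\varepsilon kN+9D/\Lambda$. Fix $G_0$ and let
$$
Q(s)=\sum_T\operatorname{maj}_T(s)\,(v_{G_0T}-v'_{G_0T}).
$$
By Lemma C.1 and regularity, $\Delta(f-f')$ differs from $(1+\tau)z^\top Q(s)$ by at most $16D/\Lambda$. Thus $|z^\top Q(s)|\le160\varepsilon kN+52D/\Lambda$ for all $s$ and all $z\in\mathcal Z$.

Using (C.1), and applying Lemma C.2 to each coordinate of $Q$, we find
$$
\sum_T\|v_{G_0T}-v'_{G_0T}\|_2^2\le16k\Lambda\Big(160\varepsilon kN+\frac{52D}\Lambda\Big)^2\le C_2ND\Big(\frac{\varepsilon^2k^3\Lambda N}{D}+\frac{kD}{\Lambda N}\Big)\le3C_2c_1ND,
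$$
where $C_2\ge1$ is absolute. Fix $c_1=1/(3C_2)$. Each differing sign contributes $4$ to the left-hand side, so confusable arrays differ in at most a quarter of their $\mu ND$ signs. By the entropy bound for Hamming balls, a pairwise confusable family has at most $2^{0.82\mu ND}$ members.

**Step 3: counting.** Some value of the random seed makes the sketch succeed on at least two thirds of the regular arrays, hence on at least $2^{\mu ND-1}$ arrays. If two of these receive the same string, then $|L-L'|\le\varepsilon(L+L')$ everywhere. By Lemma 1(ii), they are confusable. Therefore $B\ge0.18\mu ND-1$, and the lower bound on $N$ completes the proof. ∎

*Proof of Corollary 6.* Suppose that the data set of every regular array has a summary with at most $m$ points. Pass to the large-scale limit and absorb the weights into the points. This gives $u_1,\dots,u_m\in\mathbb R^d$, some possibly zero, such that $\tilde f(\beta)=\sum_l(u_l^\top\beta)_+$ satisfies $|\tilde f-f|\le\varepsilon f$.

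Since $f(\pm e_j)\le\mu N$, every coordinate of every $u_l$ has modulus at most $2\mu N$. The test parameters in (C.2) have $\ell_1$ norm at most $18D$. Rounding the coordinates to the nearest multiples of $1/(18m\Lambda)$ therefore changes $\tilde f$ by at most $D/(2\Lambda)$ at each of them.

Arrays with the same rounded summary thus satisfy (C.2). There are at most $(75\mu Nm\Lambda)^{md}$ rounded summaries, so Steps 1 and 2 give
$$
md\log_2(75\mu Nm\Lambda)\ge0.18\mu ND-1 .
$$
If $m\le\mu N$, the logarithm is $O(\log(\mu d/\varepsilon))$, and so $m\ge c\mu N/\log(\mu d/\varepsilon)$. If $m>\mu N$, this bound holds trivially. Substituting the lower bound on $N$ proves the corollary. ∎
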